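# When Is SGD Close to Stochastic Gradient Flow? Least Squares at Non-Vanishing Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient flow is the diffusion whose drift and covariance match those of mini-batch stochastic gradient descent (SGD). We ask when the two can be coupled so that their paths are close, for least squares with an arbitrary fixed data matrix. Distance is the squared difference in fitted values, averaged along the path and divided by the natural scale of the mini-batch variance. The time horizon is arbitrary, provided that it is at least the fastest relaxation time of the problem.

The answer depends on a normalized step size $\gamma$ and an explicit fourth-moment coefficient $\kappa$ of the data matrix. For batch size one and $\gamma\le1$, the distance tends to zero uniformly over responses (allowing repeated rows) if and only if $\gamma\kappa\to0$. The step size therefore need not vanish: it suffices that the rows be nearly orthogonal and that ridge regression, with tuning parameter equal to the inverse horizon, have $o(n)$ degrees of freedom. The upper bound is non-asymptotic, with constants free of the dimension, horizon and condition number. It decays logarithmically in $\kappa$, and logarithmic decay is unavoidable. On bounded normalized horizons it extends to losses with bounded, Lipschitz derivative.

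## 1 Introduction

Much of what is understood about SGD is derived by replacing it with a stochastic differential equation. Ali, Dobriban and Tibshirani (2020) took this route for least squares. They showed that *stochastic gradient flow* at time $t$ has risk comparable to that of ridge regression with $\lambda=1/t$, plus a variance term due to mini-batching, for any data matrix. Their link back to the algorithm is that SGD and the Euler scheme of the flow have the same first two moments. They left open whether the processes themselves are close.

The usual justification sends the step size to zero. But the appeal of SGD lies in taking steps about as large as stability allows. For step size $\eta$, batch size $m$ and feature vectors of norm at most $R$, this means that
$$\gamma=\eta R^2/m$$
is of constant order. One visit to a data point then removes a constant fraction of its residual. Moreover, in a well-conditioned problem of dimension $p$, the iterate remembers only about $p/\gamma$ samples. It is not clear why a sum of about $p$ vectors in $\mathbb R^p$ should be close to a Gaussian vector.

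In this paper, we show that the diffusion can nonetheless track SGD at these step sizes, and we identify the data matrices for which it does.

**Summary of Contributions.** Let $L$ be the largest eigenvalue of the sample covariance, and let $T\ge1/L$ be the time horizon. Let $\rho$ be a normalized $\ell_q$ norm of the residuals along gradient flow, with $q>2$. The variance due to mini-batching is at most of order $\gamma\rho^2$. Let $\mathcal W^2$ be the smallest path-averaged squared distance between the fitted values of the two processes, over all couplings.

- For every data set, and every step size with $(q-1)\gamma+\eta L$ bounded away from 2 from below, we prove (Theorem 1)
$$\mathcal W^2\lesssim\gamma\rho^2\Big(\frac{\gamma^{1/3}}{\log(e/\kappa)}\Big)^{1-2/q}+\eta L(\gamma+\eta L)\rho^2 .$$
Here $\kappa\le\frac12(\mu^2+\mathrm{df}/n)$, where $\mu$ is the largest normalized inner product between two rows and $\mathrm{df}$ is the degrees of freedom of ridge at $\lambda=1/T$.

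- For $m=1$ and $\gamma\le1$, we prove a converse for *every* data matrix: after its rows are tripled, some response with $\rho\le1$ has $\mathcal W^2\ge\gamma^2\kappa^2/720$ (Theorem 2). In this setting, $\gamma\kappa\to0$ is necessary and sufficient for the worst-case value of $\mathcal W^2/(\gamma\rho^2)$ to vanish (Corollary 1).

- For $m=1$ and $\gamma\le1/16$, we give examples with arbitrarily small $\kappa$ and $\mathcal W^2\gtrsim\gamma^2\rho^2/\log(e/\kappa)$ (Theorem 3).

- When $LT$ is bounded, we extend the upper bound to possibly nonconvex losses of a linear predictor with bounded, Lipschitz derivative (Theorem 4).

**Outline.** Section 2 introduces the processes and the coefficient $\kappa$. Section 3 gives the upper bound, Section 4 the lower bounds, and Section 5 the extension to other losses. Section 6 concludes. The lemmas are proved in the supplement.

**Related Work.** *Small step sizes.* Weak error bounds for the diffusion approximation appear in Li, Tai and E (2019), and uniformly in time under strong convexity in Feng et al. (2019) and Li and Wang (2022). Fontaine et al. (2021) give pathwise couplings, with error of order $\sqrt\eta$ for non-Gaussian gradient noise. Wang et al. (2025) and Keslin and Wu (2026) compare the rescaled iterates with an Ornstein–Uhlenbeck process, the latter at Komlós–Major–Tusnády rates. For a fixed problem and $\eta\to0$, such rates are better than ours. These results take the step size as their small parameter, whereas ours allows $\gamma$ to stay fixed.

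*High-dimensional limits.* The closest work is that of Paquette et al. (2022). Under delocalization conditions on the data, they show that quadratic statistics of SGD agree with those of a diffusion at non-vanishing step sizes. For random designs with $n$ proportional to $p$, Fan and Wang (2026) derive mean-field limits of SGD and of the diffusion, whose coordinatewise dynamics coincide in the linear model; see also Nishiyama and Imaizumi (2026). These works compare selected statistics. We couple the whole vector of fitted values, for arbitrary designs. Theorem 2 shows that this stronger property can fail when $n$ is proportional to $p$.

*Gaussian approximation.* For a sum of $N$ independent isotropic vectors of norm $O(\sqrt p)$, Zhai (2018) and Eldan, Mikulincer and Zhai (2020) obtain relative squared Wasserstein error $p/N$, up to logarithms. Mies and Steland (2023) give sequential versions. These bounds need $N\gg p$, and we work at $N\asymp p$.

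We borrow several ideas. Comparing "Gaussian plus one summand" with a Gaussian is Zhai's approach, and related Ornstein–Uhlenbeck expansions appear in Bonis (2020). We bound a transport cost by a negative Sobolev norm, as in Peyre (2018). Keeping an auxiliary vector exactly Gaussian, so that partial sums telescope, is an idea from the discrepancy walk of Liu, Sah and Sawhney (2022).

## 2 Preliminaries

### 2.1 Least Squares, SGD, and Stochastic Gradient Flow

Fix $y\in\mathbb R^n$ and a nonzero $X\in\mathbb R^{n\times p}$ with rows $x_i$. Write
$$\Sigma=X^TX/n,\quad L=\|\Sigma\|,\quad R=\max_i\|x_i\|,\quad \epsilon=\eta/m,\quad\gamma=\epsilon R^2 .$$
Note that $\operatorname{tr}\Sigma\le R^2$. Let $\|\beta\|_S^2=\beta^TS\beta$, and let $\|v\|_n^2=\|v\|^2/n$ for $v\in\mathbb R^n$. The letters $C,c$ denote positive absolute constants.

With residuals $r(\beta)=y-X\beta$, mini-batch SGD is
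$$\beta^{(k)}=\beta^{(k-1)}+\epsilon\sum_{i\in\mathcal I_k}r_i(\beta^{(k-1)})\,x_i,\qquad\beta^{(0)}=0,\tag{1}$$
where each $\mathcal I_k$ consists of $m$ fresh uniform indices, drawn with replacement.

For $v\in\mathbb R^n$, let $G(v)$ be the $p\times n$ matrix with columns $G_i(v)=v_ix_i-X^Tv/n$. It is linear in $v$, and
$$\|G(v)\|_F^2/n\le R^2\|v\|_n^2,\qquad\|X^Tv/n\|^2\le L\|v\|_n^2.\tag{2}$$
Stochastic gradient flow is the solution $\theta(t)$ of
$$d\theta=\frac1nX^Tr(\theta)\,dt+\sqrt{\epsilon/n}\;G(r(\theta))\,dW,\qquad\theta(0)=0,\tag{3}$$
where $W$ is an $n$-dimensional Brownian motion. The diffusion matrix is $\eta$ times the covariance of a mini-batch gradient. Since the coefficients are Lipschitz, (3) has a unique strong solution, and its law is that of the process in Ali et al. (2020). Deleting the noise gives gradient flow, $\beta^{\rm gf}(t)$.

Throughout, we run $N\ge2$ iterations, and assume
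$$\gamma\le2,\qquad T:=N\eta\ge1/L.$$
We write $\theta_k=\theta(k\eta)$, $\lambda=1/T$ and $A=\Sigma+\lambda I$, so that $\|A\|\le2L$.

### 2.2 Basic Properties of Stochastic Gradient Flow

The response enters our bounds only through
$$\rho_q=\Big(\frac1n\sum_{i=1}^n\sup_{t\le T}|r_i(\beta^{\rm gf}(t))|^q\Big)^{1/q},$$
with a maximum over $i$ when $q=\infty$.

**Lemma 1.** *Let $2\le q<\infty$ and $(q-1)\gamma<2$. For every $t\le T$,*
$$\Big(\frac1n\sum_i\mathbb E|r_i(\theta(t))|^q\Big)^{2/q}\le\frac{\rho_q^2}{1-(q-1)\gamma/2},\qquad\mathbb E\|\theta(t)-\beta^{\rm gf}(t)\|_\Sigma^2\le\frac{\gamma\rho_2^2}{2-\gamma}.$$

**Remark 1.** The second bound identifies $\gamma\rho^2$ as the scale of the mini-batch variance, and this scale is attained. If every row appears twice, with responses $\pm1$, then $\rho_q=1$ and the diffusion matrix dominates $\epsilon\Sigma$. The variance is then at least $\frac\epsilon2\operatorname{tr}[\Sigma(I-e^{-2t\Sigma})]$. This is of order $\gamma$ when, for example, $\Sigma=(R^2/p)I$ and $t\ge1/L$. A useful coupling must therefore have error $o(\gamma\rho^2)$.

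### 2.3 A Coherence Coefficient

Let $K(\tau)=Xe^{-\tau A}X^T$. Its $(i,j)$ entry measures how much an update from point $j$ still affects the fit at point $i$ after time $\tau$, discounted at rate $\lambda$. Define
$$\kappa=\frac1{R^6}\int_0^\infty\frac1{n^2}\sum_{i,j}K_{ij}(\tau)^4\,d\tau,\qquad\omega=\frac{\gamma^{1/3}}{\log(e/\kappa)}.\tag{4}$$
The coefficient $\kappa$ depends only on $T$ and the empirical distribution of the rows.

**Lemma 2.** *Let $\mu=\max_{i\ne j}|x_i^Tx_j|/R^2$ and $\mathrm{df}=\operatorname{tr}[\Sigma(\Sigma+\lambda I)^{-1}]$. Then*
$$\frac18\Big(\frac L{R^2}\Big)^3\le\kappa\le\frac12\min\Big\{1,\ \mu^2+\frac{\mathrm{df}}n\Big\}.$$
*If $\Sigma=(R^2/p)I$, then also $\kappa\ge\mathrm{df}/(4n)$.*

## 3 Coupling Bounds

### 3.1 Measure of Distance

We compare the two processes through
$$\mathcal W^2=\inf\ \frac1N\sum_{k=0}^{N-1}\mathbb E\|\beta^{(k)}-\theta_k\|_\Sigma^2,$$
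where the infimum is over all couplings of the two paths. Since $\|\beta\|_\Sigma=\|X\beta\|_n$, this is a squared Wasserstein distance between the laws of the paths of fitted values.

### 3.2 Exchanging Jumps for Gaussian Increments

A single stochastic gradient is far from Gaussian, because it takes only $n$ values. The next lemma shows that the difference is hidden by adding an isotropic Gaussian vector, as long as two independent jumps are nearly orthogonal.

**Lemma 3.** *Let $J$ be a centered, finitely supported random vector with $\|J\|\le a$ and covariance $S$, where $\|S\|_F^2\le1/2$. Let $J'$ be an independent copy, and let $Z\sim N(0,I)$ be independent of $J$. Then $Z+J$ can be coupled with $V\sim N(0,I+S)$ so that*
$$\mathbb E\|V-(Z+J)\|_{A^{-1}}^2\le2e^{3a^2/2}\int_0^\infty\mathbb E|J^Te^{-\tau A}J'|^3\,d\tau .$$

We reuse the same Gaussian vector at every step, as a reservoir. We add the jump to it, correct the sum to an exact Gaussian, and split the result into a Brownian increment and a new reservoir. The reservoir stays independent of the Brownian path. This permits the jump distribution to depend on the current state of the diffusion, so no linearization is needed. The outcome is the following decomposition.

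**Lemma 4.** *In (1) and (3), let each $r_i(\beta)$ be any 1-Lipschitz function of $x_i^T\beta$. Let $2<q\le\infty$, and suppose that $n^{-1}\sum_i\mathbb E|r_i(\theta(t))|^q\le M^q$ for $t\le T$ (for $q=\infty$, that $|r_i|\le M$). Put*
$$\Delta=M^2\big[\gamma\omega^{1-2/q}+\eta L(\gamma+\eta L)\big].$$
*There is a coupling, adapted to a filtration $(\mathcal F_k)$ with $\mathcal I_k$ independent of $\mathcal F_{k-1}$, under which $D_k=\beta^{(k)}-\theta_k$ satisfies, for $1\le k\le N$,*
$$D_k=D_{k-1}+\epsilon\sum_{i\in\mathcal I_k}\big(r_i(\beta^{(k-1)})-r_i(\theta_{k-1})\big)x_i+O_k-O_{k-1}+\eta h_k+d_k-d_k'.\tag{5}$$
*All terms are adapted, and $O_0=0$. Each of $(d_k)$ and $(d_k')$ is a martingale difference sequence in its own filtration. Moreover,*
$$\mathbb E\|O_k\|_\Sigma^2+\mathbb E\|h_k\|_{A^{-1}}^2+\eta^{-1}\mathbb E\|d_k\|^2+\eta^{-1}\mathbb E\|d_k'\|^2\le C\Delta.\tag{6}$$

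### 3.3 The Upper Bound

Combining Lemmas 1 and 4 with the stability of SGD gives our main bound.

**Theorem 1.** *Fix $X$ and $y$, and let $T\ge1/L$. Suppose that $(q-1)\gamma+\eta L\le2-\alpha$ for some $q>2$ and $\alpha>0$. Then there is a coupling with*
$$\frac1N\sum_{k=0}^{N-1}\mathbb E\|\beta^{(k)}-\theta_k\|_\Sigma^2\le C_\alpha\,\rho_q^2\bigg[\gamma\Big(\frac{\gamma^{1/3}}{\log(e/\kappa)}\Big)^{1-2/q}+\eta L(\gamma+\eta L)\bigg],\tag{7}$$
*where $C_\alpha$ depends only on $\alpha$. Under the same coupling, the error at each individual $k\le N$ is at most $LT$ times the right-hand side.*

*Proof.* By Lemma 1, we may apply Lemma 4 with $M^2=2\rho_q^2/\alpha$. The sum in (5) equals $-\eta\Sigma_kD_{k-1}$, where $\Sigma_k=m^{-1}\sum_{i\in\mathcal I_k}x_ix_i^T$. This matrix is independent of $\mathcal F_{k-1}$, and
$$\mathbb E\Sigma_k=\Sigma,\qquad\eta\,\mathbb E\Sigma_k^2\preceq\eta(R^2/m+L)\Sigma\preceq(2-\alpha)\Sigma.\tag{8}$$

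We first remove the martingale terms. Let $Y_0=0$ and $Y_k=(I-\eta\Sigma)Y_{k-1}+d_k-d_k'$. For every vector $v$, we have $\|(I-\eta\Sigma)v\|^2\le\|v\|^2-\alpha\eta\|v\|_\Sigma^2$. Apply this separately to the parts of $Y$ driven by $d$ and by $d'$. Orthogonality of martingale differences and (6) give
$$\mathbb E\|Y_k\|^2+\alpha\eta\sum_{j<k}\mathbb E\|Y_j\|_\Sigma^2\le CT\Delta,\qquad k\le N.\tag{9}$$

Now put $P_k=O_k+Y_k$ and $U_k=D_k-P_k$. By (5),
$$U_k=U_{k-1}-\eta\Sigma_kD_{k-1}+\eta f_k,\qquad f_k=h_k+\Sigma Y_{k-1}.$$
Fix $k$, and abbreviate
$$u^2=\mathbb E\|U_{k-1}\|^2,\quad z^2=\mathbb E\|D_{k-1}\|_\Sigma^2,\quad s_k^2=\mathbb E\|P_{k-1}\|_\Sigma^2+\mathbb E\|f_k\|_{A^{-1}}^2 .$$
Since $\|\Sigma v\|_{A^{-1}}\le\|v\|_\Sigma$, (6) and (9) show that $\eta\sum_{k\le N}s_k^2\le C_\alpha T\Delta$.

By (8) and $U_{k-1}=D_{k-1}-P_{k-1}$,
$$\mathbb E\|U_{k-1}-\eta\Sigma_kD_{k-1}\|^2\le u^2-\alpha\eta z^2+2\eta s_kz .$$
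The vector $f_k$ depends on the current batch, so we bound the remaining terms by Cauchy–Schwarz. Using $\|f_k\|^2\le2L\|f_k\|_{A^{-1}}^2$ and $\eta L\le2$,
$$\mathbb E\,U_{k-1}^Tf_k\le s_k\big(z+s_k+u/\sqrt T\big),\qquad\big|\mathbb E(\eta\Sigma_kD_{k-1})^Tf_k\big|\le3zs_k,\qquad\eta\,\mathbb E\|f_k\|^2\le4s_k^2 .$$
Young's inequality and $\eta/T=1/N$ now yield
$$\mathbb E\|U_k\|^2\le(1+1/N)\,u^2-\tfrac\alpha2\eta z^2+C_\alpha\eta s_k^2 .$$
Iterate from $U_0=0$. All powers of $1+1/N$ that occur lie in $[1,e]$, so
$$\mathbb E\|U_k\|^2+\frac{\alpha\eta}2\sum_{j<k}\mathbb E\|D_j\|_\Sigma^2\le C_\alpha T\Delta,\qquad k\le N.\tag{10}$$
Taking $k=N$ proves (7). The last claim follows from (6), (9), (10), $LT\ge1$, and
$$\|D_k\|_\Sigma^2\le3\big(L\|U_k\|^2+L\|Y_k\|^2+\|O_k\|_\Sigma^2\big).\qquad\square$$

**Remark 2.** The condition $\gamma+\eta L<2$ is the usual sufficient condition for mean-square stability of SGD. Whenever it holds, the theorem applies with some $q>2$. The last term in (7) is the cost of discretizing time. By Lemma 2, $\eta L\le2m\gamma\kappa^{1/3}$, so this term also vanishes with $\kappa$ when $m$ is bounded.

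**Remark 3.** The correspondence $\lambda=1/t$ of Ali et al. (2019, 2020) acquires a second role here. Fix $m$, and fix $\gamma$ and $q$ with $(q-1)\gamma<2$. If $\mu\to0$, Lemma 2 and Theorem 1 give $\mathcal W^2=o(\gamma\rho_q^2)$ up to any time $T\ge1/L$ at which ridge with $\lambda=1/T$ has $o(n)$ degrees of freedom. The in-sample variance of ridge is at most $\sigma^2\mathrm{df}/n$ for noise variance $\sigma^2$, so the same condition makes that variance vanish. It allows $p>n$.

## 4 Lower Bounds

In this section $m=1$, so $\epsilon=\eta$. We first show that $\kappa$ is an obstruction for every data matrix. Repeating all rows equally often leaves $\Sigma$, $R$ and $\kappa$ unchanged.

**Theorem 2.** *Fix $X$, let $m=1$, $\gamma\le1$ and $T\ge1/L$, and repeat each row three times. There is a response with $\rho_\infty=1$ for which every coupling satisfies*
$$\mathbb E\|\beta^{(k)}-\theta_k\|_\Sigma^2\ge\Big(\frac{\gamma\kappa}{6\pi}\Big)^2\quad\text{for all }k\ge N/3 .$$
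*In particular, $\mathcal W^2\ge\gamma^2\kappa^2/720$.*

*Proof.* We choose a response that makes the diffusion symmetric and SGD skewed.

*The response.* Write $\circ$ for the entrywise product, and let $\Gamma=n^{-2}\int_0^\infty K(\tau)^{\circ3}d\tau$. We have $0\preceq K(\tau)\preceq XX^T$, and $K(\tau)^{\circ3}\succeq0$ by the Schur product theorem. Hence $R^6\kappa\le\langle\Gamma,XX^T\rangle$.

Nesterov (1998) shows that, if $\Gamma\succeq0$ and $Q\succeq0$ with $Q_{ii}\le1$, then $\langle\Gamma,Q\rangle\le\frac\pi2\max_{w\in\{\pm1\}^n}w^T\Gamma w$. So there are signs $w_i$ with
$$w^T\Gamma w\ge\tfrac2\pi R^4\kappa.\tag{11}$$
Give the three copies of $x_i$ the responses $w_i,-w_i/2,-w_i/2$. Given $i$, the response has mean $0$, variance $1/2$, third moment $w_i/4$ and fourth moment $3/8$. Gradient flow stays at zero, so $\rho_\infty=1$. The drift in (3) is odd in $\theta$ and the diffusion matrix is even, so $\theta(t)$ and $-\theta(t)$ have the same law.

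*Third moments of SGD.* Let $H_i=I-\epsilon x_ix_i^T$, and define
$$\mathcal T=\frac1n\sum_iw_ix_i^{\otimes3},\qquad\mathcal H=\frac1n\sum_iH_i^{\otimes3}.$$
Both the iterates and the responses are centered, so the cross terms vanish in
$$\mathbb E(\beta^{(k)})^{\otimes3}=\mathcal H\,\mathbb E(\beta^{(k-1)})^{\otimes3}+\tfrac{\epsilon^3}4\mathcal T=\tfrac{\epsilon^3}4\sum_{j<k}\mathcal H^j\mathcal T .$$
Write $S^\oplus=S\otimes I\otimes I+I\otimes S\otimes I+I\otimes I\otimes S$. Since $0\preceq H_i\preceq I$, we have $0\preceq\mathcal H\preceq I$ and $I-\mathcal H\preceq\epsilon\Sigma^\oplus$. Also $\sum_{j<k}a^j\ge(1-a+1/k)^{-1}$ for $a\in[0,1]$. For $k\ge N/3$ we have $1/k\le3\epsilon\lambda$, and therefore
$$\sum_{j<k}\mathcal H^j\succeq(I-\mathcal H+I/k)^{-1}\succeq(\epsilon A^\oplus)^{-1}=\frac1\epsilon\int_0^\infty(e^{-\tau A})^{\otimes3}d\tau .$$
Put $a_i=x_i^T\beta^{(k)}$. Pairing with $\mathcal T$ and using (11),
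$$\frac1n\sum_iw_i\,\mathbb Ea_i^3\ge\frac{\epsilon^2}4w^T\Gamma w\ge\frac{\gamma^2\kappa}{2\pi}.\tag{12}$$

*Fourth moments of SGD.* Condition on the indices $i_1,\dots,i_k\in\{1,\dots,n\}$ of the sampled rows, but not on which copies were sampled. Then $a_i$ is a linear combination of independent centered responses. The coefficients are $c_j=\epsilon x_{i_j}^Tv_j$, where $v_k=x_i$ and $v_{j-1}=H_{i_j}v_j$. As $\gamma\le1$,
$$\|v_j\|^2-\|v_{j-1}\|^2\ge\epsilon(x_{i_j}^Tv_j)^2 .$$
Summing gives $\sum_jc_j^2\le\gamma$. Thus $\mathbb Ea_i^4\le3(\gamma/2)^2\le\gamma^2$.

*Conclusion.* Fix a coupling, and let $\delta_i^2=\mathbb E(a_i-x_i^T\theta_k)^2$. Because $x_i^T\theta_k$ is symmetric, the Wasserstein triangle inequality couples $a_i$ with a copy $a_i'$ of $-a_i$ so that $\|a_i-a_i'\|_{L^2}\le2\delta_i$. Then
$$2|\mathbb Ea_i^3|=\big|\mathbb E(a_i-a_i')(a_i^2+a_ia_i'+a_i'^2)\big|\le6\gamma\delta_i .$$
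With (12), this gives $n^{-1}\sum_i\delta_i\ge\gamma\kappa/(6\pi)$, and Jensen's inequality proves the first claim. At least half of the indices $k<N$ satisfy $k\ge N/3$, and $72\pi^2<720$, which proves the second. $\square$

Theorems 1 and 2 together give a characterization. Fix $q\in(2,\infty]$. Let $\mathcal E$ be the supremum of $\mathcal W^2/(\gamma\rho_q^2)$ over all problems formed by repeating the rows of $X$ equally often and choosing a nonzero response.

**Corollary 1.** *Consider any sequence of data matrices, step sizes and horizons with $m=1$, $\gamma\le1$ and $T\ge1/L$. Then*
$$\mathcal E\to0\quad\Longleftrightarrow\quad\gamma\kappa\to0 .$$

*Proof.* Theorem 2 gives $\mathcal E\ge\gamma\kappa^2/720\ge(\gamma\kappa)^2/720$. Conversely, suppose that $\gamma\kappa\to0$. Then $\min(\gamma,\kappa)\to0$, so $\omega\to0$. By Lemma 2, $\eta L\le2(\gamma\kappa)^{1/3}\to0$. Theorem 1 eventually applies with exponent $q'=\min(q,5/2)$ and $\alpha=1/4$. Since $\rho_{q'}\le\rho_q$ and $\eta L\le\gamma$, it gives $\mathcal E\le C(\omega^{1-2/q'}+\eta L)\to0$. $\square$

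**Remark 4.** If $\Sigma=(R^2/p)I$, Lemma 2 gives $\kappa\ge p/(8n)$. So when $n$ is proportional to $p$ and $\gamma\le1$ is fixed, there are responses for which the two processes stay apart. Agreement of first and second moments does not detect this.

Next, we show that no power of $\kappa$ can replace the logarithm in (7).

**Theorem 3.** *For every integer $B\ge1$ and all sufficiently large $p$, there is a problem with $n=2Bp$, $R=1$, $\Sigma=I/p$ and $\rho_\infty=1$ such that, for $m=1$, $\gamma\le1/16$ and $T\ge1/L$,*
$$\frac1{8B}\le\kappa\le\frac1B\qquad\text{and}\qquad\mathcal W^2\ge\frac{c\,\gamma^2}{\log(e/\kappa)} .$$

*Proof.* Take the vectors of $B$ orthonormal bases, and use each vector twice, with responses $\pm1$. The average of $(x_i^Tx_j)^4$ over all pairs is at least $1/(Bp)$. For independent uniformly random bases, its expectation is at most $1/(Bp)+3/p^2$. So for $p\ge B$, some choice of bases makes it at most $4/(Bp)$. The coefficient $\kappa$ is this average divided by $4(1/p+\lambda)$, and $\lambda\le1/p$. This proves the bounds on $\kappa$.

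Here $\eta=\epsilon=\gamma$. Let $j=\lfloor c_0p/\log(eB)\rfloor$ for a small absolute constant $c_0$. Any increment of SGD over $j$ steps lies in a fixed union $\mathcal U$ of $\binom{Bp}j$ subspaces, each of dimension at most $j$. For $z\sim N(0,I_p)$, the projection $Pz$ onto one such subspace satisfies $\mathbb Ee^{\|Pz\|^2/4}\le2^{j/2}$. Jensen's inequality gives
$$\mathbb E\max_P\|Pz\|^2\le4j\log(4Bp/j)\le p/2$$
when $c_0$ is small. Hence $\mathbb E\operatorname{dist}(z,\mathcal U)^2\ge p/2$.

Now consider the increment of (3) over $j$ steps, writing $G(r(\theta))=G(y)-G(X\theta)$. The part driven by $G(y)$ has law $N(0,j\gamma^2I/p)$. Since $X^Ty=0$, Lemma 1 gives $\mathbb E\|\theta(t)\|_\Sigma^2\le\gamma$. By (2) and $j\le p$, the drift and the part driven by $G(X\theta)$ each have $L^2$ norm at most $\gamma^{3/2}\sqrt j$. Under any coupling, therefore,
$$\big(\mathbb E\|D_{k+j}-D_k\|^2\big)^{1/2}\ge\big(2^{-1/2}-2\sqrt\gamma\big)\gamma\sqrt j\ge\gamma\sqrt j/5 .$$
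It follows that $\mathbb E\|D_{k+j}\|_\Sigma^2+\mathbb E\|D_k\|_\Sigma^2\ge j\gamma^2/(50p)$. Sum over $0\le k<N-j$, and use $N\ge p/\gamma\ge2j$. This gives $\mathcal W^2\ge j\gamma^2/(200p)$. Finally, $\log(eB)\le\log(e/\kappa)$. $\square$

**Remark 5.** Fix $m=1$ and $\gamma\le1/16$, and apply Theorem 1 with $q=1/\gamma$. Among problems with $\rho_\infty\le1$, the worst-case order of $\mathcal W^2$ as $\kappa\to0$ lies between $\log(e/\kappa)^{-1}$ and $\log(e/\kappa)^{-(1-2\gamma)}$.

## 5 Other Losses

Consider the objective $n^{-1}\sum_i\ell_i(x_i^T\beta)$. SGD and stochastic gradient flow are again given by (1) and (3), now with $r_i(\beta)=-\ell_i'(x_i^T\beta)$. The next result covers logistic and Huber regression, and does not require convexity.

**Theorem 4.** *Suppose that each $\ell_i'$ is 1-Lipschitz and bounded by $M$. Let $\gamma\le2$ and $1\le LT\le T_0$. Then there is a coupling with*
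$$\max_{k\le N}\mathbb E\|\beta^{(k)}-\theta_k\|_\Sigma^2\le C_{T_0}M^2\Big[\frac{\gamma^{4/3}}{\log(e/\kappa)}+\eta L(\gamma+\eta L)\Big],$$
*where $C_{T_0}$ depends only on $T_0$.*

*Proof.* Apply Lemma 4 with $q=\infty$, and let $z_k=\mathbb E\|D_k\|_\Sigma^2$. The vector $v=r(\beta^{(k-1)})-r(\theta_{k-1})$ satisfies $\|v\|_n\le\|D_{k-1}\|_\Sigma$. The sum in (5) equals $\eta X^Tv/n$, plus a martingale difference whose second moment is at most $\eta\gamma z_{k-1}$. Summing (5), and using (2) and (6),
$$\mathbb E\|D_k-O_k\|^2\le C\Big[(LT+\gamma)\,\eta\sum_{j<k}z_j+LT^2\Delta+T\Delta\Big].$$
Since $z_k\le2\mathbb E\|O_k\|_\Sigma^2+2L\,\mathbb E\|D_k-O_k\|^2$, we obtain
$$z_k\le CT_0^2\Delta+CT_0\,\eta L\sum_{j<k}z_j .$$
The discrete Gronwall inequality gives $z_k\le CT_0^2e^{CT_0^2}\Delta$. $\square$

**Remark 6.** For $m=1$ and fixed $\gamma\le1/16$, the order $1/\log(e/\kappa)$ is optimal over this class of losses. Indeed, the proof of Theorem 3 applies to $\ell_i(u)=-y_iu$, for which the two error terms in the diffusion's increment are absent.

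## 6 Discussion

For least squares, stochastic gradient flow tracks SGD if the steps are small, or if the data are incoherent and the fit uses $o(n)$ degrees of freedom. In both cases $\eta L$ must be small, which is automatic for bounded batch sizes. For batch size one and $\gamma\le1$, the condition $\gamma\kappa\to0$ is exact in the worst case over responses.

Several questions remain.

- The horizon-free bound is for the average along the path. Our bound for an individual iterate loses a factor $LT$.
- The upper and lower bounds have different powers of $\gamma$. For least squares there is also the small gap in the power of the logarithm noted in Remark 5.
- The lower bounds use batch size one and selected responses. A characterization for each individual response is open.

## Supplement: Proofs of the Lemmas

### S.1 Proof of Lemma 1

Let $\chi$ be a real Itô martingale with finite $q$th moments, deterministic $\chi_0$, and $d\langle\chi\rangle_s=a_s\,ds$. Itô's formula and Hölder's inequality give the standard bound
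$$\|\chi_t\|_{L^q}^2\le\chi_0^2+(q-1)\int_0^t\|a_s\|_{L^{q/2}}\,ds .$$
For fixed $t$ and $i$, variation of constants gives
$$r_i(\theta(t))=r_i(\beta^{\rm gf}(t))-\sqrt{\epsilon/n}\int_0^tx_i^Te^{-(t-s)\Sigma}G(r(\theta(s)))\,dW(s).$$
A variance is at most a second moment, so here
$$a_s\le\frac\epsilon n\sum_jr_j(\theta(s))^2\big(x_i^Te^{-(t-s)\Sigma}x_j\big)^2 .$$
Let $\nu_i=\sup_{t\le T}\|r_i(\theta(t))\|_{L^q}^2$, which is finite because (3) has affine coefficients. Then
$$\nu_i\le\sup_{t\le T}r_i(\beta^{\rm gf}(t))^2+(q-1)(\Pi\nu)_i,\qquad\Pi_{ij}=\frac\epsilon n\int_0^\infty(x_i^Te^{-\tau\Sigma}x_j)^2d\tau .$$
The matrix $\Pi$ is symmetric and nonnegative, with row sums $\epsilon\|x_i\|^2/2\le\gamma/2$. Its norm on $\ell_{q/2}$ is therefore at most $\gamma/2$. Taking normalized $\ell_{q/2}$ norms and rearranging proves the first claim.

For the second, take $q=2$. The Itô isometry bounds the variance by $n^{-1}\sum_i(\Pi\nu)_i\le\frac\gamma2\,\rho_2^2/(1-\gamma/2)$. $\square$

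### S.2 Proof of Lemma 2

We have $n^{-2}\sum_{i,j}K_{ij}(\tau)^2=\operatorname{tr}(\Sigma^2e^{-2\tau A})$, so
$$\int_0^\infty\frac1{n^2}\sum_{i,j}K_{ij}(\tau)^2\,d\tau\le\frac{R^2}2.\tag{13}$$
Together with $|K_{ij}|\le R^2$, this gives $\kappa\le1/2$. By Jensen's inequality and $\lambda\le L$, the average of $K_{ij}(\tau)^4$ is at least $L^4e^{-8\tau L}$. Integrating gives the first lower bound.

Next, $0\preceq K\preceq XX^T$ implies $0\preceq K^{\circ2}\preceq(XX^T)^{\circ2}$. Pairing with $K^{\circ2}$,
$$\sum_{i,j}K_{ij}^4\le\sum_{i,j}K_{ij}^2(x_i^Tx_j)^2\le\mu^2R^4\sum_{i,j}K_{ij}^2+R^4\sum_iK_{ii}^2 .$$
By (13), the first term contributes at most $\mu^2/2$ to $\kappa$. By Cauchy–Schwarz, $K_{ii}(\tau)^2\le R^2K_{ii}(2\tau)$, so the second contributes at most $\mathrm{df}/(2n)$.

Finally, if $\Sigma=(R^2/p)I$, then all rows have norm $R$. The diagonal terms in (4) contribute $R^2/(4n(L+\lambda))=\mathrm{df}/(4n)$. $\square$

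### S.3 Proof of Lemma 3

Let $\varphi$ be the standard Gaussian density, and let $E_v(z)=\exp(v^Tz-\|v\|^2/2)$. Let $g,g'\sim N(0,S)$ be independent of each other and of $J,J'$. The laws of $Z+J$ and $V$ have densities $f_0\varphi$ and $f_1\varphi$, where $f_0=\mathbb EE_J$ and $f_1=\mathbb EE_g$. Jensen's inequality gives
$$f_0,f_1\ge e^{-\operatorname{tr}S/2}\ge e^{-a^2/2}.$$
Both functions lie in $L^2(\varphi)$, because $\langle E_v,E_{v'}\rangle=e^{v^Tv'}$ and $\|S\|<1$. Put $h=f_0-f_1$.

*Transport.* Let $P_\tau$ be the semigroup generated by $\mathcal L=\operatorname{tr}(A\nabla^2)-z^TA\nabla$. It is self-adjoint on $L^2(\varphi)$, has a spectral gap because $A\succ0$, and satisfies $P_\tau E_v=E_{e^{-\tau A}v}$. As $h$ has mean zero, $u=\int_0^\infty P_\tau h\,d\tau$ solves $-\mathcal Lu=h$.

The densities $f_s\varphi$, with $f_s=f_0-sh$ for $s\in[0,1]$, thus solve the continuity equation with velocity $-A\nabla u/f_s$. The squared Wasserstein distance between the endpoints of such a curve is at most its kinetic energy (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1). In the norm $\|\cdot\|_{A^{-1}}$, this energy is
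$$\int_0^1\!\!\int\frac{\nabla u^TA\nabla u}{f_s}\,\varphi\,dz\,ds\le e^{a^2/2}\langle h,u\rangle=e^{a^2/2}\int_0^\infty\langle h,P_\tau h\rangle\,d\tau.\tag{14}$$

*Cancellation.* Write $F=e^{-\tau A}$ and $\psi(x)=e^x-1-x-x^2/2$. The first two moments of $J$ and $g$ agree, so the terms of degree at most two cancel, and
$$\langle h,P_\tau h\rangle=\mathbb E\psi(J^TFJ')-2\,\mathbb E\psi(J^TFg')+\mathbb E\psi(g^TFg').$$
The first expectation is at most $\frac16e^{a^2}\mathbb E|J^TFJ'|^3$. The second is nonnegative, because $J^TFg'$ is a centered Gaussian given $J$.

For the third, let $\nu=\operatorname{tr}(SFSF)=\mathbb E(J^TFJ')^2\le1/2$. Then
$$\mathbb Ee^{g^TFg'}=\det\big(I-(S^{1/2}FS^{1/2})^2\big)^{-1/2}\le(1-\nu)^{-1/2}\le1+\nu/2+\nu^2 .$$
So the third expectation is at most $\nu^2\le\nu^{3/2}\le\mathbb E|J^TFJ'|^3$. Substituting these bounds in (14) completes the proof. $\square$

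### S.4 Proof of Lemma 4

We may assume $M>0$. Set
$$\ell=\log(e/\kappa),\qquad\Lambda=\gamma^{2/3}\ell/40\le\ell/25,\qquad b=M\omega^{-1/q},\qquad\delta=\epsilon bR/\sqrt\Lambda .$$

*Step 1: one exchange.* For $w\in[-1,1]^n$, let $u_i=(\sqrt\Lambda/R)\,G_i(w)$, and let $J=u_i$ for a uniform index $i$. Then $J$ is centered, $\|J\|\le2\sqrt\Lambda$, and $S\preceq\Lambda\Sigma/R^2$. By Lemma 2 and the elementary bound $\ell^2\kappa^{1/3}\le7$,
$$\|S\|_F^2\le\Lambda^2L/R^2\le2\Lambda^2\kappa^{1/3}\le1/2 .$$

The array $u_i^Te^{-\tau A}u_j$ is obtained from $(\Lambda/R^2)w_iw_jK_{ij}(\tau)$ by centering rows and columns. Write $\|\cdot\|_{(s)}$ for the $L^s$ norm under a uniform pair $(i,j)$. Double centering does not increase $\|\cdot\|_{(2)}$, and increases $\|\cdot\|_{(4)}$ by a factor of at most 4. Two applications of Cauchy–Schwarz, with (4) and (13), give
$$\int_0^\infty\mathbb E|J^Te^{-\tau A}J'|^3d\tau\le\frac{16\Lambda^3}{R^6}\int_0^\infty\|K\|_{(2)}\|K\|_{(4)}^2\,d\tau\le\frac{12\Lambda^3\sqrt\kappa}{R^2}.$$
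Lemma 3 therefore provides a coupling with
$$\mathbb E\|V-(Z+J)\|_{A^{-1}}^2\le24e^{6\Lambda}\Lambda^3\sqrt\kappa/R^2.\tag{15}$$
The two marginals depend continuously on $w$. We may thus choose optimal couplings measurably in $w$ (Villani, 2009, Corollary 5.22), and disintegrate them into kernels.

*Step 2: the construction.* We build indices $i_s$, reservoirs $Z_s$, and the path of $W$ on $[0,s\epsilon]$, for $s=1,\dots,Nm$. Let $\mathcal G_s$ be generated by this part of $W$ alone. Starting from $Z_0\sim N(0,I)$, we maintain the following property:

> $W$ is a Brownian motion on $[0,s\epsilon]$, and $Z_s\sim N(0,I)$ is independent of $\mathcal G_s$.

Let $\theta$ be the strong solution of (3) driven by $W$. Let $r^k=r(\theta_{k-1})$, and let $c^k$ be $r^k$ with its entries clipped to $[-b,b]$. For $(k-1)m<s\le km$, put $w=c^k/b$, which is $\mathcal G_{s-1}$-measurable. Using fresh randomness each time, do the following.

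1. Draw $i_s$ uniformly.
2. Apply the kernel from Step 1 to $Z_{s-1}+u_{i_s}$, producing $V_s$.
3. Draw $(Z_s,z_s)\in\mathbb R^p\times\mathbb R^n$ from the standard Gaussian law conditioned on $Z_s+n^{-1/2}\sum_iu_iz_{s,i}=V_s$.
4. Set $W(s\epsilon)-W((s-1)\epsilon)=\sqrt\epsilon\,z_s$, and fill in the path with an independent Brownian bridge.

Given $\mathcal G_{s-1}$, the vector $Z_{s-1}$ is standard Gaussian and independent of $i_s$. So $V_s$ has conditional law $N(0,I+S)$, and $e_s=V_s-Z_{s-1}-u_{i_s}$ satisfies (15). This law is also the law of the linear statistic conditioned on in item 3. Hence $(Z_s,z_s)$ is standard Gaussian given $\mathcal G_{s-1}$, and the property is preserved.

Let $\mathcal I_k$ consist of the $i_s$ with $(k-1)m<s\le km$, and let $\mathcal F_k$ be generated by everything drawn through $s=km$. The indices are independent and uniform, and $W$ is a Brownian motion, so both processes have the correct laws. All integrals against $W$ are taken in its own filtration.

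*Step 3: telescoping.* Define
$$\xi_k(v)=\epsilon\sum_{i\in\mathcal I_k}G_i(v),\qquad g_k(v)=\sqrt{\epsilon/n}\,G(v)\big(W(k\eta)-W((k-1)\eta)\big).$$
By construction, $u_{i_s}-n^{-1/2}\sum_iu_iz_{s,i}=Z_s-Z_{s-1}-e_s$, and $\delta u_i=\epsilon G_i(c^k)$. Summing over the batch,
$$\xi_k(c^k)-g_k(c^k)=O_k-O_{k-1}+\eta\tilde h_k,\tag{16}$$
where
$$O_k=\delta(Z_{km}-Z_0),\qquad\tilde h_k=-\frac\delta\eta\sum_{s=(k-1)m+1}^{km}e_s .$$
We have
$$\mathbb E\|O_k\|_\Sigma^2\le4\delta^2R^2=4\gamma^2b^2/\Lambda=160\,\gamma\omega b^2 .$$
By Minkowski's inequality and (15),
$$\mathbb E\|\tilde h_k\|_{A^{-1}}^2\le24\,b^2\Lambda^2e^{6\Lambda}\sqrt\kappa\le Cb^2\gamma^{4/3}\ell^2e^{-\ell/4}\le C\gamma\omega b^2 .$$
Both bounds are at most $C\Delta$, because $\omega b^2=M^2\omega^{1-2/q}$.

*Step 4: the remainders.* For $t\in[(k-1)\eta,k\eta]$, let $v(t)=r(\theta(t))-r^k$. The Lipschitz property, (2) and (3) give
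$$\mathbb E\|v(t)\|_n^2\le L\,\mathbb E\|\theta(t)-\theta_{k-1}\|^2\le2\eta L(\eta L+\gamma)M^2\le2\Delta .$$
The clipping error satisfies $\mathbb E\|r^k-c^k\|_n^2\le M^qb^{2-q}=M^2\omega^{1-2/q}$, and it is zero when $q=\infty$. With integrals over $[(k-1)\eta,k\eta]$, set
$$h_k=\tilde h_k-\frac1\eta\int\frac{X^Tv(t)}n\,dt,\qquad d_k=\xi_k(r^k-c^k),$$
$$d_k'=g_k(r^k-c^k)+\sqrt{\epsilon/n}\int G(v(t))\,dW(t).$$
Subtracting (3) from (1) and using (16) gives (5).

The sequence $d_k$ consists of martingale differences for $(\mathcal F_k)$, and $d_k'$ for $(\mathcal G_{km})$. By (2), their second moments are at most
$$C\eta\gamma\Big(\mathbb E\|r^k-c^k\|_n^2+\sup_t\mathbb E\|v(t)\|_n^2\Big)\le C\eta\Delta .$$
Finally, $\|X^Tv/n\|_{A^{-1}}\le\|v\|_n$ gives $\mathbb E\|h_k\|_{A^{-1}}^2\le C\Delta$. This proves (6). $\square$

## References

Ali, A., Dobriban, E., and Tibshirani, R. J. (2020). The implicit regularization of stochastic gradient flow for least squares. *ICML*.

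Ali, A., Kolter, J. Z., and Tibshirani, R. J. (2019). A continuous-time view of early stopping for least squares regression. *AISTATS*.

Ambrosio, L., Gigli, N., and Savaré, G. (2008). *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed. Birkhäuser.

Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probability Theory and Related Fields*.

Eldan, R., Mikulincer, D., and Zhai, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Annals of Probability*.

Fan, Z. and Wang, L. (2026). High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093.

Feng, Y., Gao, T., Li, L., Liu, J.-G., and Lu, Y. (2019). Uniform-in-time weak error analysis for stochastic gradient descent algorithms via diffusion approximation. arXiv:1902.00635.

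Fontaine, X., De Bortoli, V., and Durmus, A. (2021). Convergence rates and approximation results for SGD and its continuous-time counterpart. *COLT*.

Keslin, J. and Wu, W. B. (2026). Strong Gaussian approximation of constant learning rate SGD: bias and trajectory inference. arXiv:2610.14567.

Li, L. and Wang, Y. (2022). On uniform-in-time diffusion approximation for stochastic gradient descent. arXiv:2207.04922.

Li, Q., Tai, C., and E, W. (2019). Stochastic modified equations and dynamics of stochastic gradient algorithms I: mathematical foundations. *JMLR*.

Liu, Y. P., Sah, A., and Sawhney, M. (2022). A Gaussian fixed point random walk. *ITCS*.

Mies, F. and Steland, A. (2023). Sequential Gaussian approximation for nonstationary time series in high dimensions. *Bernoulli*.

Nesterov, Y. (1998). Semidefinite relaxation and nonconvex quadratic optimization. *Optimization Methods and Software*.

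Nishiyama, S. and Imaizumi, M. (2026). High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. arXiv:2602.06320.

Paquette, C., Paquette, E., Adlam, B., and Pennington, J. (2022). Homogenization of SGD in high-dimensions: exact dynamics and generalization properties. arXiv:2205.07069.

Peyre, R. (2018). Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM: COCV*.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Wang, X., Kasprzak, M. J., Negrea, J., Bourguin, S., and Huggins, J. H. (2025). Quantitative error bounds for scaling limits of stochastic iterative algorithms. arXiv:2501.12212.

Zhai, A. (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. *Probability Theory and Related Fields*.
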